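# Off-policy Evaluation When One Decision Is Confounded at an Unrecorded Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Namkoong et al. (2020) showed that off-policy evaluation (OPE) stays informative when unobserved confounding of strength $\Gamma$ is confined to one decision at a known time. We determine what survives when each episode still has at most one confounded decision, but its time is not recorded. Their guarantees then fail by a factor that can be exponential in the horizon $T$. Horizon-free guarantees nevertheless exist, and we find the optimal ones. An adverse event to which OPE assigns probability $\varepsilon$ has true probability at most $\Gamma\varepsilon^{1/\Gamma}$, in place of $\Gamma\varepsilon$, and neither the exponent nor the constant can be improved. For bounded returns, we compute the exact region of possible pairs of true and estimated values. Measured in standard deviations of the return, the worst-case bias has a phase transition: it is bounded for $\Gamma<2$, of order $T^{1/4}$ at $\Gamma=2$, and exponential in $T$ for $\Gamma>2$. The main tool is a duality between hidden timing and martingales with drawdown constraints.

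## 1 Introduction

Logged decisions are an attractive basis for evaluating a new sequential policy, but the people who made them often saw more than the log shows. A sensitivity analysis lets this hidden information change the odds of an action by a factor $\Gamma$. If all $T$ decisions are affected, probabilities can be distorted by a factor $\Gamma^T$. Namkoong, Keramati, Yadlowsky and Brunskill (2020) proposed a way out for settings in which an expert makes one decision and a protocol makes the rest. If the time $t^\star$ of the expert's decision is known, the distortion is at most $\Gamma$ at any horizon.

Their model makes two assumptions: confounding is sparse, and the analyst knows where it is. We ask how far their results extend under sparsity alone. We let the expert override an unknown protocol once per episode, at an unrecorded time that may depend on the hidden information. With no overlap requirement beyond positivity, our results are as follows.

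- **The known-time guarantee fails completely.** One override can distort a probability by a factor arbitrarily close to $\Gamma^T$, as much as confounding every decision (Section 4).
- **An exact replacement exists.** For returns in $[0,1]$, we compute the optimal horizon-free relation between the true value and the value reported by OPE (Theorem 2). At $\Gamma=2$, a success rate of $50\%$ can be reported as almost $90\%$, against $67\%$ when the time is known.
- **There is a threshold at $\Gamma=2$.** We determine the worst standardized bias up to constant factors, for every $\Gamma$ and $T$ (Theorem 3).
- **Rare events obey a power law.** With $k$ overrides per episode, the worst true risk behind a reported risk $\varepsilon\to0$ is $(1-o(1))\,\Gamma^k\varepsilon^{1/\Gamma^k}$ (Theorem 4).

The upper bounds allow persistent confounders and randomized, history-dependent policies. The lower bounds use only two actions, neither of which has any effect.

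### 1.1 Motivating example: a bedside override

Suppose a protocol withholds a drug on a random quarter of ICU days. Each day a patient is discharged with probability $0.2$, whatever the treatment. On the patient's last day, a physician notices unrecorded signs of recovery and doubles the odds of withholding the drug. This happens at most once per patient.

Under the policy that always withholds the drug, $10.7\%$ of patients are still in the ICU after ten days. With unlimited data, OPE reports $3.5\%$. A one-decision analysis at the correct level $\Gamma=2$ certifies a risk below $7\%$, and it does so for each of the ten choices of $t^\star$. All ten certificates are false.

## 2 Related Work

We use the odds-ratio model of Rosenbaum (2002), in the tradition of Cornfield et al. (1959). Yadlowsky et al. (2022) derived bounds for a single decision by loss minimization. The closest work is Namkoong et al. (2020), who extended that approach to one confounded decision, at a known time, in a longer episode.

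Another line of work allows confounding at every step. Kallus and Zhou (2020), Bruns-Smith (2021) and Bruns-Smith and Zhou (2023) focus on confounders without memory. Kausik et al. (2022) prove upper and lower bounds on the error, and Alvarez and Ferrando (2026) give sharp bounds when confounding acts within stages. Tan (2023) obtains sharp bounds for static regimes that allow memory. In these models a confounding budget, when present, belongs to a time step. To cover an override at an unknown time they must allow one at every step, which gives no nontrivial horizon-free guarantee. Our budget belongs to the episode.

Mannor et al. (2012) limit the number of deviations in a robust MDP. Their deviations are fixed in advance or adapted to the observed trajectory, whereas ours may depend on hidden variables. Bonvini and Kennedy (2022) let an unknown subset of units be confounded at a single decision. The mechanism in Section 1.1 is a form of protopathic bias (Horwitz and Feinstein, 1980), and it resembles dependent censoring (Slud and Rubinstein, 1983). It is classical that scaling a hazard raises a survival probability to a power. We prove that, for rare events, this is the worst a limited number of overrides can do in any process.

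Our proofs borrow from martingale theory. We use the embedding of Skorokhod (1965) and the martingales of Azéma and Yor (1979), whose power form appears in portfolio choice under drawdown constraints (Grossman and Zhou, 1993; Carraro et al., 2012). Pairing a pathwise inequality with an extremal Brownian stopping rule follows the robust hedging literature (Hobson, 1998). Our exit probability is a proportional version of the probability that a drawdown precedes a rally (Hadjiliadis and Večeř, 2006). We are not aware of earlier bounds for confounding at an unrecorded time.

## 3 Formulation

An episode is $H_{T+1}=(S_1,A_1,\dots,S_T,A_T,S_{T+1})$, and $H_t=(S_1,A_1,\dots,S_t)$ is the history before decision $t$. Rewards are included in the states, so the return $Y$ is a function of $H_{T+1}$. An unobserved variable $U$ is drawn first, and then
$$S_1\sim p_0(\cdot\mid U),\qquad A_t\sim\pi_t(\cdot\mid H_t,U),\qquad S_{t+1}\sim p_t(\cdot\mid H_t,A_t,U).$$
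The variable $U$ may contain all time-varying confounders and all potential outcomes. All variables take finitely many values, and no constant below depends on how many.

Three laws appear throughout.

- $P$ is the law of $(U,H_{T+1})$ under the behavior policy $\pi$.
- $Q$ is the law of $(U,H_{T+1})$ when $\pi$ is replaced by the evaluation policy $\bar\pi_t(\cdot\mid H_t)$.
- $G$ is the *nominal law* of $H_{T+1}$. It draws $S_1$ as under $P$, actions from $\bar\pi$, and $S_{t+1}$ from the observed kernel $P(\cdot\mid H_t,A_t)$.

The true value and the nominal value are
$$V=E_Q[Y],\qquad \widetilde V=E_G[Y]=E_P\Big[Y\prod_{t=1}^T\frac{\bar\pi_t(A_t\mid H_t)}{P(A_t\mid H_t)}\Big].$$
The observed law is also generated by an unconfounded process whose true value is $\widetilde V$. Hence every method that is consistent under sequential ignorability converges to $\widetilde V$, and a gap between $V$ and $\widetilde V$ is a lower bound for all methods.

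Namkoong et al. (2020) assume that $\pi_t$ ignores $U$ for $t\ne t^\star$, and that at $t=t^\star$
$$\pi_t(a\mid H_t,u)\,\pi_t(a'\mid H_t,u')\le\Gamma\,\pi_t(a'\mid H_t,u)\,\pi_t(a\mid H_t,u')\quad\text{for all }a,a',u,u'.\tag{1}$$

## 4 Confounding at an unrecorded time

Fix $\Gamma>1$, an overlap level $\eta\in[0,1)$ and an integer $k\ge1$.

**Assumption A.** There is a protocol $\pi^0_t(\cdot\mid H_t)$, unknown to the analyst, such that for all $t,a,a'$,
$$\pi_t(a\mid H_t,U)\,\pi_t^0(a'\mid H_t)\le\Gamma\,\pi_t(a'\mid H_t,U)\,\pi_t^0(a\mid H_t).$$
Whenever $\bar\pi_t(a\mid H_t)>0$, the probability $\pi^0_t(a\mid H_t)$ is positive and at least $\eta$.

We call decision $t$ an *override* if $\pi_t(\cdot\mid H_t,U)\neq\pi_t^0(\cdot\mid H_t)$.

**Assumption B.** With $P$-probability one, an episode contains at most $k$ overrides.

A *model* is a process, evaluation policy and return satisfying both assumptions. The known-time model is a special case with $k=1$ and $\eta=0$: take $\pi^0_t=P(\cdot\mid H_t)$ and average (1) over $u'$. Every example we construct also satisfies (1) at every time.

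Define
$$\lambda_t=\frac{\pi_t(A_t\mid H_t,U)}{\pi^0_t(A_t\mid H_t)},\qquad Z_t=\prod_{i\le t}\lambda_i,\qquad \alpha=\frac1{\Gamma-\eta(\Gamma-1)},\qquad\beta=\frac{\Gamma}{1+\eta(\Gamma-1)}.$$
Then $\alpha<1<\beta$, and $(\alpha,\beta)=(1/\Gamma,\Gamma)$ when $\eta=0$. The following lemma is proved in Section A.1.

**Lemma 1.** *With $Q$-probability one, every $\lambda_t$ lies in $[\alpha,\beta]$ and at most $k$ of them differ from $1$. The laws $Q$ and $G$ give positive probability to the same histories, and*
$$G(S_{t+1}=s\mid H_t,A_t)=\frac{E_Q[Z_t\mathbf 1\{S_{t+1}=s\}\mid H_t,A_t]}{E_Q[Z_t\mid H_t,A_t]}.\tag{2}$$
*Consequently the likelihood ratio $L=dQ/dG$ of the episode $H_{T+1}$ is*
$$L=\frac{\prod_{t=1}^Tb_t}{E_Q[Z_T\mid H_{T+1}]},\qquad b_t=\frac{E_Q[Z_t\mid H_t,A_t]}{E_Q[Z_{t-1}\mid H_t]}.\tag{3}$$

In the known-time model, $b_t=1$ for $t\neq t^\star$. The pair $(H_{t^\star},A_{t^\star})$ has the same law under $Q$ and $G$, and given this pair, (1) lets $L$ vary by a factor of at most $\Gamma$. By Jensen's inequality, every event $\mathcal E$ determined by the episode then satisfies
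$$Q(\mathcal E)\le\frac{\Gamma\,G(\mathcal E)}{1+(\Gamma-1)G(\mathcal E)}\le\Gamma\,G(\mathcal E).\tag{4}$$
When the time is hidden, every $b_t$ can differ from $1$. Different episodes are overridden at different times, and each override distorts the transition probabilities used for all episodes with the same history.

**Constructions.** All our examples have the following form. The actions are $0$ and $1$, and the states are functions of $U$ alone. The evaluation policy always takes action $1$, and the protocol takes it with probability $\eta$. An override *with factor* $\lambda\in\{\alpha,\beta\}$ takes it with probability $\lambda\eta$, which multiplies the odds by exactly $1/\Gamma$ or $\Gamma$. For $\eta=0$ we build the example at a level $\eta'>0$ and let $\eta'\to0$.

**Example 1.** Let $U=D$ be a geometric discharge time with hazard $\psi$, with all values above $T$ merged. The state $S_{t+1}$ records whether $D\le t$. Decision $D$ is overridden with factor $\beta$. Put $b=1+(\beta-1)\psi$. By (2) the nominal hazard is $\beta\psi/b$, so
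$$L=b^t/\beta\ \text{ on }\{D=t\},\qquad L=b^T\ \text{ on }\{D>T\}.\tag{5}$$

Section 1.1 is the case $\Gamma=2$, $\eta=1/4$, $\psi=0.2$, $T=10$. As $\eta\to0$ and $\psi\to1$, the factor $b^T$ tends to $\Gamma^T$. By the naive bound of Namkoong et al. (2020), this is the largest factor possible when (1) holds at all $T$ decisions. The observed data here form a two-state, time-homogeneous MDP, so the nominal value is easy to estimate.

## 5 Sharp bounds under sparse confounding

We first derive a dual certificate for a given nominal law. We then use it to find the optimal horizon-free bound, and finally study the role of $T$ and $k$.

Let $N=2T+1$, and let $\mathcal F_n$ be generated by the first $n$ entries of $H_{T+1}$. Put $z_n=Z_{\lfloor(n-1)/2\rfloor}$, the product of the factors of all decisions that precede entry $n$.

**Proposition 1.** *If $(W_n)_{n=0}^N$ is an $(\mathcal F_n)$-martingale under $G$, then*
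$$E_Q\Big[W_0+\sum_{n=1}^Nz_n(W_n-W_{n-1})\Big]=W_0.$$
*For a supermartingale, the left side is at most $W_0$.*

See Section A.2 for the proof. When $k=1$, the expression in brackets equals $W_n+\lambda(W_N-W_n)$ for some unknown $n$ and $\lambda\in[\alpha,\beta]$. Its largest possible value is
$$\Psi(W)=\max\Big\{\beta W_N-(\beta-1)\min_nW_n,\ \ \alpha W_N+(1-\alpha)\max_nW_n\Big\}.$$
This suggests the linear program
$$\underline V=\max\{W_0:\ W\text{ is a martingale under }G,\ \Psi(W)\le Y\}.\tag{6}$$

**Theorem 1.** *Let $k=1$.*

1. *Every model satisfies $V\ge\underline V$.*
2. *Let $\nu$ be any finitely supported law of a sequence $(\xi_1,\dots,\xi_m)$, let $Y$ be any function of the sequence, and let $\delta>0$. There is a model whose nominal state sequence is a draw from $\nu$ interleaved with constants, and whose true value satisfies $V\le\underline V+\delta$. If $\eta>0$, one can take $\delta=0$.*

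The proof is in Section B.1. If only $n=0$ were allowed in $\Psi$, then (6) would reduce to solving $E_G[(Y-W_0)_+]/\beta=E_G[(Y-W_0)_-]/\alpha$. This is the first-order condition of an asymmetric squared loss, as in Namkoong et al. (2020). Hidden timing replaces the starting point of the martingale by its running extremes.

**The optimal horizon-free bound.** Let $X$ be a Brownian motion started at $v\in[0,1]$, with running minimum $\underline X$ and running maximum $\overline X$. Define
$$\zeta_1=\inf\{x:\beta X_x-(\beta-1)\underline X_x\ge1\},\qquad \zeta_0=\inf\{x:\alpha X_x+(1-\alpha)\overline X_x\le0\},$$
and let $B(v)=\Pr(\zeta_1<\zeta_0)$.

**Theorem 2.** *Let $k=1$ and $0\le Y\le1$. At every horizon,*
$$1-B(1-V)\le\widetilde V\le B(V).$$
*The pairs $(V,\widetilde V)$ attained by models of all horizons are dense in this region.*

The function $B$ can be written down. Set
$$\sigma(r)=1-\tfrac{\beta-1}{\beta}(1-r),\qquad\omega(s)=-\tfrac{1-\alpha}{\alpha}s,\qquad\phi(r)=\frac{1-r}{1-\omega(\sigma(r))}.$$
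Let $s_*=\alpha/(\alpha+\beta-1)$ and $r_*=\omega(s_*)$, so that $\sigma(r_*)=s_*$ and $\phi(r_*)=1$. For $r\in[r_*,1]$, define
$$f(r)=\alpha\beta\,\phi(r)^{\beta-1},\qquad g(\sigma(r))=(1-\alpha)(\beta-1)\,\phi(r)^\beta.$$
This specifies $g$ on $[s_*,1]$. For $0<s<s_*$, let
$$g(s)=s^{\alpha-1}\Big(s_*^{1-\alpha}g(s_*)+(1-\alpha)\int_s^{s_*}y^{-\alpha}f(\omega(y))\,dy\Big).$$

**Proposition 2.** *For $0<v<1$, $B(v)=1-\int_v^1\big(f(y)+g(y)\big)\,dy$.*

We prove these results in Sections B.2 and B.3. Since $B$ is strictly increasing, applying $B^{-1}$ turns any lower confidence limit for $\widetilde V$ into one for $V$. Applying Theorem 2 to level sets also gives $V\ge\int_0^1B^{-1}(G(Y>y))\,dy$.

For $\eta=0$ and $\Gamma\to1$, expanding the formula at fixed $v$ gives
$$B(v)=v+(\Gamma-1)\Big(v\log\tfrac1v+(1-v)\log\tfrac1{1-v}\Big)+O\big((\Gamma-1)^2\big).$$
The corresponding term in (4) is $(\Gamma-1)v(1-v)$. To first order, hiding the time replaces the variance of a binary outcome by its entropy.

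**Dependence on the horizon.** Let $K_T$ be the supremum of $|V-\widetilde V|/\sqrt{\operatorname{Var}_G(Y)}$ over models with $k=1$, horizon $T$ and $\operatorname{Var}_G(Y)>0$. In the known-time model this ratio is at most $\Gamma-1$, because $|L-1|\le\Gamma-1$.

**Theorem 3.** *Up to factors that depend only on $\Gamma$ and $\eta$,*
$$K_T\asymp\begin{cases}1,&\beta<2,\\ T^{1/4},&\beta=2,\\ \Big(\dfrac{\beta}{2\sqrt{\beta-1}}\Big)^{T},&\beta>2.\end{cases}$$

See Section B.4 for the proof. For $\eta<1/2$, the threshold $\beta=2$ corresponds to $\Gamma=2(1-\eta)/(1-2\eta)$. For $\eta\ge1/2$, $K_T$ is bounded at every $\Gamma$.

**Several overrides.** Our last result covers any $k$.

**Theorem 4.** *Let $a=\alpha^k$ and $c=\beta^k$. In every model, every event $\mathcal E$ determined by the episode satisfies*
$$Q(\mathcal E)\le G(\mathcal E)^{1/c}/a.$$
*For each $\varepsilon\in(0,1)$, the supremum of $Q(\mathcal E)$ over models and events with $G(\mathcal E)\le\varepsilon$ is at least*
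$$\frac{\varepsilon^{1/c}}{a+(1-a)\varepsilon^{1/c}}.$$

The proof is in Section B.5. The ratio of the two bounds tends to $1$ as $\varepsilon\to0$. The upper bound uses only $\prod_t\max(\lambda_t,1)\le c$ and $\prod_t\min(\lambda_t,1)\ge a$. It therefore also holds when each episode spreads this budget over any number of decisions.

## 6 Numerical illustration

Take $\Gamma=2$, a level used in both experiments of Namkoong et al. (2020), with $\eta=0$ and $k=1$. Let an adverse event have true probability $q\le2/3$. With a known time, (4) shows that its nominal probability is at least $p=q/(2-q)$. With a hidden time, Proposition 2 gives $B'(v)=8(1-v)/\big((3+v)(1+v)^2\big)$ on $[1/3,1]$. The infimum of the nominal probability is therefore
$$1-B(1-q)=4p-8\log(1+p/2).$$

| True risk | Smallest reported risk, known time | Smallest reported risk, hidden time |
|---|---|---|
| 50% | 33.3% | 10.0% |
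| 20% | 11.1% | 1.19% |
| 10% | 5.26% | 0.272% |
| 2% | 1.01% | 0.0102% |

## 7 Discussion

Sparsity alone protects OPE from the horizon, but through a power law. The linear guarantee (4) needs more information, and either of two records restores a guarantee of that kind.

- If $H_t$ shows whether decision $t$ is an override, then $b_t=1$ at all other decisions, and (3) gives $(\alpha/\beta)^k\le L\le(\beta/\alpha)^k$.
- If the protocol is known, importance weighting by $\pi^0$ estimates $E_Q[Z_TY]$. For $Y\ge0$, this lies between $\alpha^kV$ and $\beta^kV$.

In the second case, fitting the behavior policy from data can be exponentially worse than using the written protocol, even though the fitted policy is correct for the observed data.

Our results have limits. Theorem 1 is sharp given the nominal law. An analyst who also uses the observed action probabilities may do better on a particular data set, and the program (6) is as large as the history tree. For $k\ge2$ we determine the rare-event asymptotics but not the whole region of Theorem 2.

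## References

Alvarez, A. and Ferrando, S. E. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

Azéma, J. and Yor, M. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

Bonvini, M. and Kennedy, E. H. Sensitivity analysis via the proportion of unmeasured confounding. *JASA*, 2022.

Bruns-Smith, D. Model-free and model-based policy evaluation when causality is uncertain. *ICML*, 2021.

Bruns-Smith, D. and Zhou, A. Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662, 2023.

Carraro, L., El Karoui, N. and Obłój, J. On Azéma–Yor processes, their optimal properties and the Bachelier–drawdown equation. *Annals of Probability*, 2012.

Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B. and Wynder, E. L. Smoking and lung cancer: recent evidence and a discussion of some questions. *JNCI*, 1959.

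Grossman, S. J. and Zhou, Z. Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 1993.

Hadjiliadis, O. and Večeř, J. Drawdowns preceding rallies in the Brownian motion model. *Quantitative Finance*, 2006.

Hobson, D. Robust hedging of the lookback option. *Finance and Stochastics*, 1998.

Horwitz, R. I. and Feinstein, A. R. The problem of "protopathic bias" in case-control studies. *American Journal of Medicine*, 1980.

Kallus, N. and Zhou, A. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*, 2020.

Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y. and Tewari, A. Offline policy evaluation and optimization under confounding. arXiv:2211.16583, 2022.

Mannor, S., Mebel, O. and Xu, H. Lightning does not strike twice: robust MDPs with coupled uncertainty. *ICML*, 2012.

Namkoong, H., Keramati, R., Yadlowsky, S. and Brunskill, E. Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623, 2020.

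Rosenbaum, P. R. *Observational Studies*. Springer, 2002.

Skorokhod, A. V. *Studies in the Theory of Random Processes*. Addison-Wesley, 1965.

Slud, E. V. and Rubinstein, L. V. Dependent competing risks and summary survival curves. *Biometrika*, 1983.

Tan, Z. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 2022.

## A Proof of key identities

### A.1 Proof of Lemma 1

Fix an action $a$ with $\bar\pi_t(a\mid H_t)>0$, and write $y=\pi_t(a\mid H_t,U)$ and $p=\pi^0_t(a\mid H_t)$. Sum the inequality in Assumption A over $a'\neq a$, and do the same with $a$ and $a'$ exchanged. This gives $y(1-p)\le\Gamma(1-y)p$ and $(1-y)p\le\Gamma y(1-p)$. Since $p\ge\eta$,
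$$\alpha\le\frac1{\Gamma-p(\Gamma-1)}\le\frac yp\le\frac{\Gamma}{1+p(\Gamma-1)}\le\beta.$$
In particular $y>0$, so $Q\ll P$ and Assumption B also holds under $Q$.

Along a history whose actions have positive probability under $\bar\pi$, the $P$-probability of $(U,H_{t+1})$ equals its $Q$-probability times
$$Z_t\prod_{i\le t}\frac{\pi^0_i(A_i\mid H_i)}{\bar\pi_i(A_i\mid H_i)}.$$
The product is a positive function of $(H_t,A_t)$, so it cancels on conditioning. This proves (2). As $Z_t>0$, induction on $t$ shows that $Q$ and $G$ charge the same histories.

By (2), the ratio of the two transition probabilities at step $t$ is $E_Q[Z_t\mid H_t,A_t]/E_Q[Z_t\mid H_{t+1}]$. The initial laws and the action kernels agree, so multiplying over $t$ gives (3). ∎

### A.2 Proof of Proposition 1

Write $\Delta_n=W_n-W_{n-1}$. It suffices to show that
$$E_Q[z_n\Delta_n\mid\mathcal F_{n-1}]=E_Q[z_n\mid\mathcal F_{n-1}]\;E_G[\Delta_n\mid\mathcal F_{n-1}].$$
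For $n=1$, we have $z_1=1$, and $S_1$ has the same law under $Q$ and $G$. For $n=2t$, the weight $z_n=Z_{t-1}$ is a function of $(H_t,U)$, and under $Q$ the action $A_t$ has law $\bar\pi_t(\cdot\mid H_t)$ given this pair. For $n=2t+1$, the identity is (2). ∎

## B Proof of bounds under sparse confounding

### B.1 Proof of Theorem 1

If $W$ is feasible in (6), Proposition 1 gives $W_0\le E_Q[\Psi(W)]\le V$. This is part 1.

For part 2, first let $\eta>0$. Constant entries do not change (6), so we may work with $\nu$-martingales indexed by $0,\dots,m$. Write $W=w+M$, where $M$ ranges over the vector space of $\nu$-martingales with $M_0=0$. The program maximizes $w$ subject to
$$w+M_\tau(\xi)+\Lambda\big(M_m(\xi)-M_\tau(\xi)\big)\le Y(\xi)$$
for all $\xi\in\operatorname{supp}\nu$, $\tau\in\{0,\dots,m\}$ and $\Lambda\in\{\alpha,\beta\}$. It is feasible, by taking $W\equiv\min Y$. It is bounded, because $W_m\le Y$. Linear programming duality gives a probability measure $\mu$ on triples $(\xi,\tau,\Lambda)$ with
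$$E_\mu[Y]=\underline V,\qquad E_\mu[M_\tau+\Lambda(M_m-M_\tau)]=0\ \text{ for every }M.\tag{7}$$

Build a model with $U=(\xi,\tau,\Lambda)\sim\mu$ and $T=2m$. Let $S_{2j+1}=\xi_j$ for $j\ge1$, and let all other states be constant. If $\tau=m$, there is no override. Otherwise there is one override with factor $\Lambda$, at decision $2\tau+1$ if $\Lambda=\beta$ and at decision $2\tau+2$ if $\Lambda=\alpha$. Each decision uses only one of the two factors, so (1) holds. The true value is $E_\mu[Y]=\underline V$.

It remains to identify the nominal law. Under $Q$, the weight $Z_{2j}$ equals $\Lambda$ if $\tau<j$ and equals $1$ otherwise. Apply (7) to the martingale whose only nonzero increment, at step $j$, is $\mathbf 1\{\xi_{1:j-1}=h\}\big(\mathbf 1\{\xi_j=s\}-\nu(s\mid h)\big)$. This gives
$$E_Q[Z_{2j}\mathbf 1\{\xi_{1:j}=(h,s)\}]=\nu(s\mid h)\,E_Q[Z_{2j}\mathbf 1\{\xi_{1:j-1}=h\}].$$
By induction, every history charged by $\nu$ is charged by $Q$. Equation (2) then shows that the nominal law is $\nu$.

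For $\eta=0$, apply the above at level $\eta'>0$, and let $W'$ be an optimal martingale at that level. We have $W'_m\le\max Y$ and $E_\nu W'_m\ge\min Y$ on a fixed finite space, so $W'$ is bounded uniformly in $\eta'$. Hence $W'-\delta$ is feasible at level $0$ once $\eta'$ is small, and $V=W'_0\le\underline V+\delta$. ∎

### B.2 Proof of Theorem 2

We need two lemmas. Let $\zeta=\min(\zeta_0,\zeta_1)$ and $J=\mathbf 1\{\zeta_1<\zeta_0\}$.

**Lemma 2.** *The process $X$ stays in $[1-1/\alpha,1]$ until $\zeta$, which is almost surely finite, and*
$$\max\big\{\beta X_\zeta-(\beta-1)\underline X_\zeta,\ \alpha X_\zeta+(1-\alpha)\overline X_\zeta\big\}=J.\tag{8}$$
*The function $B$ is continuous on $[0,1]$, with $B(0)=0$ and $B(1)=1$.*

*Proof.* Until $\zeta$ we have $X\le\beta X-(\beta-1)\underline X\le1$, and hence $X\ge\omega(\overline X)\ge1-1/\alpha$. So $\zeta<\infty$ almost surely.

Suppose $\zeta=\zeta_0$. For $x\le\zeta$, we have $X_x\ge\omega(\overline X_x)\ge\omega(\overline X_\zeta)=X_\zeta$. Thus $X_\zeta=\underline X_\zeta\le0$. The first expression in (8) is then at most $0$ and the second equals $0$. In particular $\zeta_0\ne\zeta_1$. If instead $\zeta=\zeta_1$, the first expression equals $1$ and the second is at most $\overline X_\zeta\le1$.

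For continuity, write $X=v+X^0$. Then $\zeta_1$ is the first passage time of $\beta X^0-(\beta-1)\underline X^0$ to $1-v$. The increments of this process are at least $\beta$ times those of $X^0$. By the strong Markov property, it exceeds the level immediately after reaching it. So $\zeta_1$ is almost surely continuous in $v$ at any fixed $v$, and the symmetric argument applies to $\zeta_0$. Since the two times differ, $J$ is almost surely locally constant in $v$, and dominated convergence gives continuity. Finally, $\zeta_0=0$ when $v=0$, and $\zeta_1=0$ when $v=1$. ∎

**Lemma 3.** *If a $G$-martingale $W$ satisfies $\Psi(W)\ge Y$ on every path, then $\underline V\le W_0$.*

*Proof.* Suppose $W'$ is feasible in (6) and $W'_0>W_0$. The difference $D=W'-W$ is a martingale on a finite tree, so it is nondecreasing along some path of positive probability. On that path, $D_n+\lambda(D_N-D_n)\ge D_0>0$ for all $n$ and all $\lambda>0$. Hence $\Psi(W')>\Psi(W)\ge Y$ there, a contradiction. ∎

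**Upper bound.** Suppose $\widetilde V>B(V)$. Then $V<1$, and by continuity there is $v>V$ with $B(v)\le\widetilde V$. Append to the last state a coin with success probability $Y\cdot B(v)/\widetilde V$, and take the coin as the new return. This gives a model with $Y\in\{0,1\}$, nominal value $B(v)$, and true value below $v$. We contradict Theorem 1 by constructing a feasible martingale with $W_0=v$.

Let $F_n=E_G[Y\mid\mathcal F_n]$. Let $C_x$ be the conditional probability of $\{J=1\}$ given the Brownian path up to time $x$. Martingales of a Brownian filtration have continuous versions, so we may take $C$ continuous, with $C_0=F_0$ and $C_\zeta=J$. We generate an episode with law $G$ together with stopping times $0=\theta_0\le\dots\le\theta_N\le\zeta$ such that $C_{\theta_n}=F_n$.

Suppose the first $n-1$ entries have been generated. Consider the polytope of laws for entry $n$ under which $F_n$ has mean $F_{n-1}$. Each vertex is either a point mass with $F_n=F_{n-1}$, or a two-point law whose values of $F_n$ lie strictly on either side of $F_{n-1}$. The nominal kernel is a mixture of vertices.

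Draw a vertex from this mixture using fresh independent randomness. Run $C$ from $\theta_{n-1}$ until it equals a value that $F_n$ takes under the vertex. Call this time $\theta_n$, and output the corresponding entry. We have $\theta_n\le\zeta$, because $C$ is continuous and ends in $\{0,1\}$.

By optional stopping, entry $n$ follows the nominal kernel given all randomness used up to $\theta_{n-1}$. The episode therefore has law $G$. Moreover, given $\mathcal F_n$, the later entries are independent of $X_{\theta_n}$. Since $C_{\theta_N}=Y\in\{0,1\}$, we also have $J=Y$ almost surely.

Define $W_n=E[X_\zeta\mid\mathcal F_n]$. This is a $G$-martingale with $W_0=v$. Optional stopping and the conditional independence give
$$W_n=E[X_{\theta_n}\mid\mathcal F_n]=E[X_{\theta_n}\mid\mathcal F_N].$$
By (8), $X_{\theta_n}+\lambda(X_\zeta-X_{\theta_n})\le Y$ for all $n$ and $\lambda\in[\alpha,\beta]$. Conditioning on $\mathcal F_N$ yields $\Psi(W)\le Y$, as required.

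Hence $\widetilde V\le B(V)$. The other inequality follows by replacing $Y$ with $1-Y$.

**Sharpness.** Fix $v\in(0,1)$ and $h>0$. Let $\theta_0=0$. Let $\theta_j$ be the first time after $\theta_{j-1}$ at which $X$ reaches a point of $v+h\mathbb Z$ that it has not visited before, or $\zeta$ if that comes first. By Lemma 2, $\theta_m=\zeta$ for some deterministic $m$.

Let $\xi_j=\lfloor X_{\theta_j}/h\rfloor$, append $J$ to $\xi_m$, and set $Y=J$. The sequence $\xi$ has a finitely supported law $\nu$, and $E_\nu Y=B(v)$.

The martingale $W_j=E[X_\zeta\mid\xi_{1:j}]=E[X_{\theta_j}\mid\xi_{1:j}]$ is within $h$ of $X_{\theta_j}$. Its maximum and minimum are therefore within $2h$ of $\overline X_\zeta$ and $\underline X_\zeta$. By (8), $\Psi(W)\ge Y-3\beta h$ on every path. Lemma 3, applied to $W+3\beta h$, gives $\underline V\le v+3\beta h$.

Theorem 1 now supplies a model with $\widetilde V=B(v)$ and $V\le v+3\beta h+\delta$. The construction in the upper bound shows that this model has $V\ge v$. So every point of the upper boundary is a limit of attained pairs, and replacing $Y$ with $1-Y$ gives the lower boundary. To fill the region between them, pad two models to a common horizon and choose between them with an observed initial coin. ∎

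### B.3 Proof of Proposition 2

We use the Azéma–Yor formula (Carraro et al., 2012, Definition 2.1). If $\Phi$ is a primitive of a locally bounded Borel function $\Phi'$, then
$$\Phi(\overline X)+\Phi'(\overline X)(X-\overline X)=\Phi(X_0)+\int\Phi'(\overline X)\,dX.$$
The same holds with $\underline X$ in place of $\overline X$. Define
$$\Theta(w,r,s)=1-\int_r^1f-\int_s^1g+f(r)(w-r)+g(s)(w-s).$$

**Boundary values.** The definition of $\phi$ is equivalent to
$$\frac1{1-r}=\frac{\alpha}{\phi(r)}+\frac{(1-\alpha)(\beta-1)}{\beta}.$$
Multiplying this identity by $\beta\phi^\beta$, and separately differentiating it, we obtain
$$f(r)+g(\sigma(r))=\frac{\beta\phi(r)^\beta}{1-r},\qquad(1-r)f'(r)=-(\beta-1)\big(f(r)+g(\sigma(r))\big).$$
Since $\sigma(r)-r=(1-r)/\beta$,
$$\frac d{dr}\Theta(\sigma(r),r,\sigma(r))=\frac{(\beta-1)\big(f(r)+g(\sigma(r))\big)+(1-r)f'(r)}{\beta}=0.$$
Evaluating at $r=1$ shows that, for $r\in[r_*,1]$,
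$$\Theta(\sigma(r),r,\sigma(r))=1,\qquad\Theta(r,r,\sigma(r))=1-\phi(r)^\beta.\tag{9}$$
In particular $\Theta(r_*,r_*,s_*)=0$. For $s<s_*$, the definition of $g$ gives
$$\frac d{ds}\Theta(\omega(s),\omega(s),s)=-\frac{(1-\alpha)\big(f(\omega(s))+g(s)\big)+sg'(s)}{\alpha}=0.$$
Therefore
$$\Theta(\omega(s),\omega(s),s)=0\quad\text{for }0<s\le s_*.\tag{10}$$

**Optional stopping.** Let $\theta$ be the first time at which $\overline X\ge\sigma(\underline X)$ or $\underline X\le\omega(\overline X)$. Since $X=\sigma(\underline X)$ at $\zeta_1$ and $X=\omega(\overline X)$ at $\zeta_0$, we have $\theta\le\zeta$. Until $\theta$ we have $\underline X\ge\omega(\sigma(\underline X))$, so $\underline X\ge r_*$. Also $\overline X\in[v,1]$. Hence $\Theta(X,\underline X,\overline X)$ is a bounded martingale until $\theta$.

It suffices to show that its value at $\theta$ is the conditional probability of $\{J=1\}$. Write $(r,s)=(\underline X_\theta,\overline X_\theta)$. We have $X_\theta\in\{r,s\}$, since otherwise both extremes would have had these values before $\theta$. There are three cases.

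1. *$r=\omega(s)$.* Then $s\le s_*$, because $r\ge r_*$. As $\omega$ is decreasing, the condition $\underline X\le\omega(\overline X)$ already held when $X$ first reached $r$. So $X_\theta=r$ and $\theta=\zeta_0$, in agreement with (10).
2. *$s=\sigma(r)$ and $X_\theta=s$.* Then $\theta=\zeta_1$, in agreement with (9).
3. *$s=\sigma(r)$ and $X_\theta=r>\omega(s)$.* The maximum cannot increase again before $\zeta_1$, so $J=0$ exactly when $X$ reaches $\omega(s)$ before $\zeta_1$. Consider the Azéma–Yor martingale $(1-\underline X)^\beta-\beta(1-\underline X)^{\beta-1}(X-\underline X)$. It equals $(1-r)^\beta$ at $\theta$. At $\zeta$ it equals $0$ if $J=1$ and $(1-\omega(s))^\beta$ if $J=0$. The conditional probability of $\{J=0\}$ is thus $\phi(r)^\beta$, in agreement with (9).

We conclude that $B(v)=\Theta(v,v,v)$. ∎

### B.4 Proof of Theorem 3

By the Cauchy–Schwarz inequality,
$$|V-\widetilde V|\le\sqrt{\operatorname{Var}_G(Y)}\,\sqrt{E_Q[L]-1},$$
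with equality for $Y=L$. So $K_T^2+1$ is the supremum of $E_Q[L]$. Let
$$\kappa(\psi)=(1-\psi)\big(1+(\beta-1)\psi\big).$$
When $\beta>2$, its maximum over $[0,1]$ is $\kappa_*=\beta^2/(4(\beta-1))>1$, attained at $\psi=(\beta-2)/(2(\beta-1))$.

**Lower bound.** In Example 1, (5) gives
$$E_Q[L]=\kappa(\psi)^T+\frac{\psi b}{\beta}\sum_{t=0}^{T-1}\kappa(\psi)^t.$$
If $\beta>2$, the maximizing $\psi$ makes this at least $\kappa_*^T$. If $\beta=2$, take $\psi=(2T)^{-1/2}$. Then $\kappa(\psi)^t\ge1-T\psi^2=1/2$ for $t\le T$, so $E_Q[L]\ge\sqrt{T/32}$. In all cases $K_T\ge K_1>0$, by padding with constant states. Together these give the three lower bounds.

**Upper bound.** By (3), $E_Q[L]\le\alpha^{-1}E_Q\prod_tb_t$. Let $q_t=Q(\lambda_1=\dots=\lambda_{t-1}=1\mid H_t)$. Under $Q$, the action $A_t$ is independent of $U$ given $H_t$, and at most one factor differs from $1$. So there is $\psi_t\in[0,1]$, a function of $(H_t,A_t)$, with
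$$Q(\lambda_t\ne1\mid H_t,A_t)=\psi_tq_t,\qquad E_Q[q_{t+1}\mid H_t,A_t]=(1-\psi_t)q_t.$$
We have $Z_t-Z_{t-1}\le(\beta-1)\mathbf 1\{\lambda_t\neq1\}$ and $E_Q[Z_{t-1}\mid H_t]\ge\max(q_t,\alpha)$. With $c_0=(\beta-1)/\alpha$, it follows that
$$b_t\le1+(\beta-1)\psi_t\qquad\text{and}\qquad b_t\le1+c_0\psi_tq_t.$$
Hence, for any $y\ge0$,
$$E_Q[b_t(1+yq_{t+1})\mid H_t,A_t]=b_t+yq_tb_t(1-\psi_t)\le1+\Upsilon(y)\,q_t,$$
where
$$\Upsilon(y)=\max_{0\le\psi\le1}\{c_0\psi+y\kappa(\psi)\}.$$
Backward induction gives $E_Q\prod_tb_t\le1+y_T$, where $y_0=0$ and $y_{j+1}=\Upsilon(y_j)$. The function $\Upsilon$ is nondecreasing, and we bound its iterates in each regime.

- If $\beta<2$, then $\kappa(\psi)\le1-(2-\beta)\psi$. So $\Upsilon(y)\le y$ at $y=c_0/(2-\beta)$, and $y_T\le c_0/(2-\beta)$.
- If $\beta=2$, then $y_1=c_0$ and $\Upsilon(y)\le y+c_0^2/(4y)$. Since $\sqrt j+1/(4\sqrt j)\le\sqrt{j+1}$ for $j\ge1$, induction gives $y_T\le c_0\sqrt T$.
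- If $\beta>2$, then $\Upsilon(y)\le c_0+\kappa_*y$, so $y_T\le c_0\kappa_*^T/(\kappa_*-1)$.

Taking square roots completes the proof. ∎

### B.5 Proof of Theorem 4

**Upper bound.** By Lemma 1 we may assume $G(\mathcal E)>0$. Let $F_n=G(\mathcal E\mid\mathcal F_n)$, with running maximum $\overline F_n$, and define
$$M_n=\overline F_n^{\,1/c},\qquad d_n=\frac{M_n}{c}\Big(1-\frac{F_n}{\overline F_n}\Big)\in\Big[0,\frac{M_n}{c}\Big],\qquad W_n=M_n-d_n.$$
Thus $W_n$ is the tangent line to $y\mapsto y^{1/c}$ at $\overline F_n$, evaluated at $F_n$. By concavity, it is at most the tangent line at $\overline F_{n-1}$ evaluated at $F_n$. The latter has conditional mean $W_{n-1}$, so $W$ is a $G$-supermartingale.

Set $z_0=1$, and let
$$R_n=W_0+\sum_{i\le n}z_i(W_i-W_{i-1}),\qquad\gamma_n=\prod_{i\le n}\min(1,z_i/z_{i-1}).$$
By Lemma 1, $a\le\gamma_n\le z_n\le c\gamma_n$. We claim that $I_n:=R_n+z_nd_n$ satisfies $I_n\ge\gamma_nM_n$. This holds with equality at $n=0$, and
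$$I_n-I_{n-1}=z_n(M_n-M_{n-1})+(z_n-z_{n-1})d_{n-1}.$$
The first term is at least $\gamma_n(M_n-M_{n-1})$.

The second term is at least $(\gamma_n-\gamma_{n-1})M_{n-1}$. If $z_n\ge z_{n-1}$, this is clear because $\gamma_n=\gamma_{n-1}$. Otherwise $z_n-z_{n-1}=(\gamma_n-\gamma_{n-1})z_{n-1}/\gamma_{n-1}$, and we use $z_{n-1}d_{n-1}/\gamma_{n-1}\le M_{n-1}$. Adding the two bounds proves the claim.

It follows that
$$R_N\ge\gamma_N(M_N-cd_N)=\gamma_NM_NF_N/\overline F_N\ge a\mathbf 1_{\mathcal E}.$$
Proposition 1 gives $a\,Q(\mathcal E)\le E_Q[R_N]\le W_0=G(\mathcal E)^{1/c}$.

**Lower bound.** Take any positive $q<\varepsilon^{1/c}/\big(a+(1-a)\varepsilon^{1/c}\big)$. Let $U=D$ equal $\infty$ with probability $q$, and otherwise be uniform on $\{1,\dots,m\}$. Divide time into blocks $0,1,\dots,m$ of $k$ decisions each. The state after block $j\ge1$ reveals whether $D=j$, and all other states are constant.

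If $D=\infty$, every decision in block $0$ is overridden with factor $\alpha$. If $D=j$, every decision in block $j$ is overridden with factor $\beta$. Each episode thus has exactly $k$ overrides.

Let $\mathcal E=\{D=\infty\}$, which the episode determines, and put $y_i=aq+(1-q)i/m$. Then $Q(\mathcal E)=q$, while (2) gives
$$G(\mathcal E)=\prod_{i=0}^{m-1}\frac{y_i}{y_i+c(1-q)/m}\ \xrightarrow[m\to\infty]{}\ \exp\Big(-c\int_{aq}^{aq+1-q}\frac{dy}y\Big)=\Big(\frac{aq}{aq+1-q}\Big)^{c}.$$
By the choice of $q$, the limit is strictly below $\varepsilon$. So $G(\mathcal E)\le\varepsilon$ for large $m$. ∎
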